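\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage[comma,authoryear,square,sort]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Predicting Runoffs with Many Finalists:\\ Running the Election on a Sample\\ Can Be Far from Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to predict an election is to apply the voting rule to a random sample of the votes. Bhattacharyya and Dey showed that, when the margin of victory is at least $\eps n$, this algorithm is optimal or nearly optimal for many rules. They also showed that plurality with runoff can be predicted from $O(1/\eps^2)$ votes. We show that neither conclusion survives when a runoff has many finalists.

More precisely, consider the rule that sends the $k$ candidates of highest $t$-approval score to a plurality final, where $t\le k$, and put $K=k/t$. Assume at least $2k$ candidates, $n\ge 150k/\eps$ voters, large $k$, small $\eps$, and constant error probability. For every $t$, running the election on a sample needs $\Omega(k/\eps^2)$ votes. For fixed $\eps$, however, the optimal number of votes is $\Theta(K/\log K)$ when $K\ge 24/\eps$, and $\Theta(\log k)$ when $K\le 1/(40\eps)$. In particular, it is $\Theta(k/\log k)$ for $t=1$, $\Theta(\log k)$ for $t=k$, and a constant for $t=\lfloor \eps k/24\rfloor$.
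\end{abstract}

\section{Introduction}

A pollster who wants to know who will win an election asks a few random voters for their rankings and counts these as if they were the whole electorate. We call this the \emph{plug-in algorithm}. No small sample can settle a near tie, so one assumes that the winner has a sizable \emph{margin of victory}: many votes would have to change for someone else to win.

\citet{BD15} began the systematic study of polling under this assumption. Their upper bounds come from the plug-in algorithm, and for many rules they prove matching lower bounds against all algorithms. One of their tight results concerns plurality with runoff, where the sample size depends on neither the number of voters nor the number of candidates. The proof uses one sample both to choose the two finalists and to compare them.

Many contests, such as prize competitions and some primaries, keep more than two finalists and may let each voter nominate several. This suggests the following question.

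\begin{quote}
How many votes are needed to predict a runoff with $k$ finalists, and is running the election on the sample still the right way to use them?
\end{quote}

With one nomination per voter, every algorithm turns out to need almost linearly many votes in $k$. More nominations can bring the optimal sample size down to a constant, while the plug-in algorithm continues to need linearly many votes.

\subsection{Our Contributions}

There are $n$ voters, each of whom ranks $m$ candidates. We study the following rules.

\begin{definition}[$(t,k)$-runoff]
Let $1\le t\le k$. Each voter approves her top $t$ candidates, and the $k$ most approved candidates become finalists. Each voter then supports her favorite finalist, and the finalist with the most support wins. Ties are broken by a fixed order.
\end{definition}

Plurality with runoff is the $(1,2)$-runoff. In the \emph{$(\eps,\delta)$-winner determination problem} of \citet{BD15}, the margin of victory is promised to be at least $\eps n$. An algorithm may query the full vote of any voter, and must name the winner with probability at least $1-\delta$.

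Throughout the paper we write $K=k/t$ and assume
\begin{equation}\label{eq:standing}
m\ge 2k,\qquad n\ge 150k/\eps,\qquad k\ge k_0,\qquad \eps\le\eps_0,\qquad \delta\le 1/3,
\end{equation}
where $k_0$ and $\eps_0>0$ are absolute constants. The \emph{sample complexity} $Q$ is the least number of queries that suffices for every such $n$. Upper bounds in which $\delta$ does not appear are for $\delta=1/3$. Implied constants are absolute, except that those in $O_\eps$ and $\Theta_\eps$ may depend on $\eps$.

\begin{itemize}
\item The plug-in algorithm needs $\Omega(k/\eps^2)$ votes for every $t$. Below this size, its probability of being \emph{right} can be exponentially small (Theorem~\ref{thm:plug}). The bound is tight when $m=O(k)$ and $n$ is large enough (Theorem~\ref{thm:plugup}).

\item If $K\ge 24/\eps$, then $Q=\Theta_\eps(K/\log K)$ (Theorems~\ref{thm:unif} and~\ref{thm:sub}). So plurality with a top-$k$ runoff has sample complexity $\Theta_\eps(k/\log k)$. On the other hand, for fixed $\eps$, $m=2k$ and $t=\lfloor\eps k/24\rfloor\ge1$, a constant number of votes suffices, although the plug-in algorithm needs $\Omega(m)$.

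\item If $K\le 1/(40\eps)$, then $Q=\Theta_\eps(\log k)$. For $t=k$ our bounds are tight in all parameters: $Q=\Theta(\eps^{-2}\log(k/\delta))$ (Theorems~\ref{thm:needle} and~\ref{thm:split}).
\end{itemize}

The last two items give a threshold in the margin. Fix a large ratio $K$ and let $k$ grow. The sample complexity stays bounded if $\eps\ge 24/K$, and grows like $\log k$ if $\eps\le 1/(40K)$. We do not determine what happens in between. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}\hline
\textbf{Range} & \textbf{Sample complexity} & \textbf{Plug-in algorithm}\\\hline\hline
$t=1$ & $\Theta_\eps(k/\log k)$ & $\Omega(k/\eps^2)$\\\hline
$K\ge 24/\eps$ & $\Theta_\eps(K/\log K)^\dagger$ & $\Omega(k/\eps^2)$\\\hline
$K\le 1/(40\eps)$ & $\Theta_\eps(\log k)$ & $\Omega(k/\eps^2)$\\\hline
$t=k$ & $\Theta(\eps^{-2}\log(k/\delta))$ & $\Omega(k/\eps^2)$\\\hline
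\end{tabular}
\medskip
\caption{Votes needed for the $(t,k)$-runoff under (\ref{eq:standing}), with $K=k/t$. $\dagger$: With the dependence on $\eps$ made explicit, we prove $\Omega(\eps^{-2}K/\log K)$ and $O(\eps^{-2}K\log(1/\eps))$.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest work is that of \citet{BD15}; see also \citet{Dey17}. Their lower bounds grow at most logarithmically in $m$. For our rules, the only upper bound of theirs that applies is the generic $O(m!^2\eps^{-2}\log(m!/\delta))$. Sampling has since been studied for estimating the margin itself \citep{DN15} and for district-based elections \citep{DKS22,DKS26}. \citet{MS20} and \citet{IKS24} ask how well a rule applied to a sample predicts an election, and the latter find in experiments that other rules can predict instant runoff better than it predicts itself. We know of no earlier asymptotic separation between the plug-in algorithm and the best algorithm for $(\eps,\delta)$-winner determination.

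The statistical ideas that we use have a longer history. Selecting and evaluating on the same data creates bias, and fresh data removes it \citep{Fre83,DFH15}. The extra difficulty here is that a small sample chooses the wrong finalists, so we must show from the margin alone that they lead to the right winner.

Saving a logarithmic factor over plug-in estimation goes back to \citet{VV11}; see also \citet{WY16}. Our Lemma~\ref{lem:extra} is in the spirit of the smoothed Good--Toulmin estimator of \citet{OSW16} and the data amplification of \citet{HO19}. Those estimators handle sums over the symbols of an alphabet. A score in the final is instead an average of products over arbitrary overlapping sets of candidates, and this calls for a separate argument to control the variance. Theorem~\ref{thm:unif} is a reduction from a lower bound of \citet{CJKL22}.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and states the tools that we cite. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:con} lists open questions.

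\section{Preliminaries}\label{sec:prelim}

\subsection{Voting and Scores}

Let $V$ be the set of voters. We write $a(c)$ for the fraction of voters who approve candidate $c$, so that $\sum_c a(c)=t$. For a set $S$ of candidates, $s_S(c)$ is the fraction of voters whose favorite member of $S$ is $c$; it is $0$ if $c\notin S$. These quantities, and hence the winner, make sense for any probability distribution on rankings. The \emph{margin of victory} is the least number of votes whose replacement can change the winner. Samples are drawn uniformly with replacement.

\subsection{Statistical Distance}

We write $\TV$ for total variation distance. A distribution $p$ on rankings is \emph{$\rho$-safe} if every distribution at distance less than $\rho$ from $p$ has the same winner. Such a perturbation moves each $a(c)$ and each $s_S(c)$ by less than $\rho$, and each sum $\sum_{c\in X}a(c)$ by less than $\rho t$. A profile whose distribution is $\rho$-safe has margin at least $\rho n$.

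We use the lower bound for tolerant uniformity testing of \citet[Corollary~3.2]{CJKL22} in the following special case.

\begin{theorem}\label{thm:tol}
Let $J$ be at least a large absolute constant and $\rho>0$ at most a small one. Let $u$ be uniform on $[J]$. Distinguishing $\TV(q,u)\le\rho$ from $\TV(q,u)\ge2\rho$ with probability $4/5$ requires $\Omega(J/(\rho^2\log J))$ samples from $q$.
\end{theorem}

\subsection{Concentration and Rounding}

A \emph{Poisson sample} with intensity $\mu$ on a finite set contains $\mathrm{Poi}(\mu(u))$ copies of each element $u$, independently. Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Fano, we use three facts.

\begin{description}
\item[(F1)] $O(\zeta^{-2}\log(1/\delta))$ samples from a discrete distribution estimate all its probabilities to within $\zeta$, with probability $1-\delta$ \citep{DKW56}.
\item[(F2)] If $\Pi$ is a Poisson sample with intensity $\mu$ and $\Phi$ is bounded, then $\mathrm{Var}\,\Phi(\Pi)\le\sum_u\mu(u)\,\E(\Phi(\Pi+u)-\Phi(\Pi))^2$. This is the Poincar\'e inequality; see \citet{LP17}.
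\item[(F3)] Suppose each element of $V$ lies in at most $\Delta$ sets of a family, and let $0\le\beta\le1$. Then some $R\subseteq V$ satisfies $\bigl||R\cap A|-\beta|A|\bigr|\le\Delta$ for every set $A$ of the family \citep{BF81}.
\end{description}

\section{Results on Lower Bounds}\label{sec:lower}

We first pass from queries to independent samples.

\begin{lemma}\label{lem:iid}
There is a procedure that, given $Q$ independent draws from any $2\eps$-safe distribution, names its winner with probability at least $1-1.1\delta$.
\end{lemma}

\begin{proof}
Take $n$ so large that the empirical distribution of $n$ draws from any distribution on rankings is within distance $\eps$ of it with probability $1-0.1\delta$. When this happens for a $2\eps$-safe distribution, the draws form a profile with the same winner and margin at least $\eps n$. Run the $Q$-query algorithm on this profile, drawing each vote when it is first queried. \qed
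\end{proof}

In the constructions below, a set written inside a ranking is listed in a fixed order. The exception is the set $D$, which is always listed in uniformly random order. The first theorem adapts the two lower bound arguments of \citet{BD15}.

\begin{theorem}\label{thm:needle}
We have $Q=\Omega(\eps^{-2}\log(1/\delta))$. If $K\le1/(40\eps)$, then also $Q=\Omega\bigl(\frac{\log t}{K\eps^2}\bigr)$.
\end{theorem}

\begin{proof}
Let a vote be $w\succ z\succ\cdots$ with probability $1/2\pm2\eps$ and $z\succ w\succ\cdots$ otherwise, with the same fixed order on the rest. At most $k$ candidates are ever approved, so $w$ and $z$ remain finalists under small perturbations. The two distributions are therefore $2\eps$-safe and have different winners. Telling them apart takes $\Omega(\eps^{-2}\log(1/\delta))$ draws \citep{CEG95}.

For the second bound we may now assume that $t$ exceeds a large constant. Partition the candidates into $P$, $D$ and $R\neq\emptyset$, with $|P|=\lfloor t/2\rfloor$ and $|D|=k-1$. Let $\rho=1/(4K)\ge10\eps$. For $z\in P$, form $A\subseteq P$ by including $z$ with probability $\rho+5\eps$ and each other member with probability $\rho$, independently. Let $p_z$ be the law of
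\[
A\succ D\succ R\succ P\setminus A .
\]
Then $a(z)=\rho+5\eps$. Every vote approves at least $t/2$ members of $D$, so each of them has score at least $2\rho$. A member of $R$ is approved only if $t=k$ and $A=\emptyset$, which has probability at most $(3/4)^{|P|}\le\rho$. So all candidates outside $S=D\cup\{z\}$ have score at most $\rho$, and $S$ is the set of finalists after any perturbation smaller than $2\eps$. Moreover $s_S(z)=\rho+5\eps$, while $s_S(c)\le1/(k-1)\le\rho$ for $c\in D$. Hence $p_z$ is $2\eps$-safe with winner $z$.

Let $p_0$ be the law in which all inclusion probabilities equal $\rho$. Then
\[
D_{KL}(p_z\|p_0)\le\frac{25\eps^2}{\rho(1-\rho)}=O(K\eps^2).
\]
Fano's inequality and Lemma~\ref{lem:iid} give the bound. \qed
\end{proof}

Next, we encode the distance of a distribution from uniform in the result of the final.

\begin{theorem}\label{thm:unif}
We have $Q=\Omega\bigl(\frac{K}{\eps^2\log(2K)}\bigr)$.
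\end{theorem}

\begin{proof}
By Theorem~\ref{thm:needle}, we may assume that $K$ exceeds a large constant. Put
\[
g=\max(t-1,1),\qquad J=\lfloor(k-\max(t,2))/g\rfloor=\Theta(K).
\]
Take candidates $w,z$, disjoint blocks $P_1,\dots,P_{2J}$ of size $g$, and a set $D$ of size $k-2-Jg$. These are at most $2k$ candidates in all. If $t\le2$ then $D$ is empty, and otherwise $t-2\le|D|\le2(t-2)$.

Given a distribution $q$ on $[J]$, let $\Delta=\TV(q,u)$. Set $\pi_j=q_j/10$ for $j\le J$ and $\pi_j=1/(10J)$ for $j>J$. With $\alpha=7/20+12\eps$, define a distribution $p$ by
\[
\begin{array}{ll}
c\succ w\succ P_j\setminus\{c\}\succ\cdots\quad & \text{with probability $\pi_j$, where $c$ is uniform in $P_j$,}\\
w\succ z\succ D\succ\cdots & \text{with probability $\alpha$,}\\
z\succ w\succ D\succ\cdots & \text{with probability $4/5-\alpha$.}
\end{array}
\]
One draw from $q$ suffices to generate a draw from $p$. All scores below refer to $p$. Members of $\{w,z\}\cup D$ have approval score at least $7/20$, members of $P_j$ have score $\pi_j\le1/10$, and the other candidates have score $0$.

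After a perturbation smaller than $2\eps$, the finalists therefore form a set $S=\{w,z\}\cup D\cup X$ with $|X|=Jg$. Over all possible such $X$, the maximum of $\frac1g\sum_{c\in X}a(c)$ is the sum of the $J$ largest $\pi_j$, namely
\[
\frac1{10}\sum_{j\le J}\max(q_j,1/J)=\frac{1+\Delta}{10}.
\]
The actual $X$ maximizes the perturbed sum, so it falls short of this value by at most $4\eps t/g\le8\eps$. Since $s_S(w)=\alpha+\frac15-\frac1g\sum_{c\in X}a(c)$ and $s_S(z)=\frac45-\alpha$, we get
\[
24\eps-\Delta/10\ \le\ s_S(w)-s_S(z)\ \le\ 32\eps-\Delta/10 .
\]
Every other finalist has support at most $1/10$. So $p$ is $2\eps$-safe with winner $w$ if $\Delta\le200\eps$, and $2\eps$-safe with winner $z$ if $\Delta\ge400\eps$. Lemma~\ref{lem:iid}, repeated a constant number of times, gives a tester to which Theorem~\ref{thm:tol} applies. \qed
\end{proof}

We now turn to the plug-in algorithm. In our example the winner relies on transfers from a pool of equally popular candidates. Any half of the pool holds exactly half of these votes. The half that is most popular in the sample, however, holds noticeably more than half of the sampled ones.

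\begin{theorem}\label{thm:plug}
There is an absolute constant $c_0>0$ with the following property. For all $t,k,m,\eps$ as in (\ref{eq:standing}) and infinitely many $n$, there is a profile with margin at least $\eps n$ on which, for every $\ell\le c_0k/\eps^2$, the plug-in algorithm with $\ell$ votes is right with probability at most $3e^{-c_0\min(\ell,k)}$. In particular, the plug-in algorithm needs $\Omega(k/\eps^2)$ votes.
\end{theorem}

\begin{proof}
Fix a rational $\rho\in[\eps,2\eps]$; we may assume $\rho\le1/40$. In \emph{Case 1}, where $t\le0.9k$, let $h=k-\max(t,2)$. In \emph{Case 2}, where $t>0.9k$, let $h=\lfloor k/20\rfloor$. In both cases $h=\Omega(k)$. Partition the candidates into $\{w,z\}$, a pool $P$ of size $2h$, a set $D$ of size $k-2-h$, and a set $R$ of size $m-k-h\ge k-h$. Let $\pi$ stand for $D\succ R\succ P$ in Case 1 and for $P\succ D\succ R$ in Case 2. There are three types of votes:
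\[
\begin{array}{lll}
1.\ & c\succ w\succ z\succ D\succ R\succ P\setminus\{c\}\quad & \text{share $2/5$, with $c$ uniform in $P$,}\\
2. & w\succ z\succ\pi & \text{share $1/5+\rho$,}\\
3. & z\succ w\succ\pi & \text{share $2/5-\rho$.}
\end{array}
\]
This distribution is realized exactly for infinitely many $n$.

\emph{The margin.} The approval scores are as follows.
\[
\begin{array}{c|c|c|c|c}
 & w,z & D & P & R\\\hline
\text{Case 1}\ & \ \ge1/5\ & \ \ge3/5\ & 1/(5h) & 0\\
\text{Case 2}\ & 1 & \ge3/4 & \ 3/5+1/(5h)\ & \ \le2/5
\end{array}
\]
After a perturbation smaller than $\rho$, the set $S$ of finalists thus contains $\{w,z\}\cup D$, and so contains at most half of $P$. Then $s_S(w)\ge2/5+\rho$ and $s_S(z)=2/5-\rho$, and all other finalists have support at most $1/(5h)$. The distribution is $\rho$-safe with winner $w$.

\emph{The sample.} Let $n_i$ be the number of sampled votes of type $i$, and $N_c$ the number of type 1 that begin with $c$. Except with probability $2e^{-\Omega(\ell)}$, we have $n_1<\ell/2$ and $n_3\ge\ell/3$. We make two observations on this event.

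First, $z$ is a finalist. In Case 1, at most one candidate outside $\{w,z\}\cup D$ has $\ell/3$ or more approvals. In Case 2, $z$ is approved by every vote, and at most $t\le k$ candidates are.

Second, the approvals order the members $c$ of $P$ according to $N_c$, and every member with $N_c>0$ is strictly ahead of all of $R$. So the top $h$ members of $P$ are finalists, except possibly some with $N_c=0$. The votes of type 1 therefore give $w$ at most the sum of the $h$ smallest $N_c$.

Fix a partition of $P$ into $h$ pairs. On the event above, $w$ loses whenever
\[
Y=n_2-n_3+\sum_{\text{pairs }\{c,c'\}}\min(N_c,N_{c'})
\]
is negative. We bound $\Pr[Y\ge0]$ without conditioning. For one pair, let $W=N_c-N_{c'}$. Then $\E Y=2\rho\ell-\frac h2\E|W|$. The variable $W$ is a sum of independent symmetric terms in $\{-1,0,1\}$, with $\E W^2=\sigma^2=2\ell/(5h)$ and $\E W^4\le\sigma^2+3\sigma^4$. By H\"older's inequality,
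\[
\E|W|\ge\frac{(\E W^2)^{3/2}}{(\E W^4)^{1/2}}\ge\frac12\min(\sigma^2,\sigma),
\qquad\text{so}\qquad
\frac h2\E|W|\ge\frac1{10}\min(\ell,\sqrt{\ell h}).
\]
For $\ell\le h/(40\rho)^2$ this gives $\E Y\le-\frac1{20}\min(\ell,\sqrt{\ell h})$. Replacing one sampled vote changes $Y$ by at most $2$, so McDiarmid's inequality yields $\Pr[Y\ge0]\le e^{-\min(\ell,h)/800}$.

This proves the first statement, and it rules out every $\ell\le c_0k/\eps^2$ above an absolute constant. Smaller $\ell$ are ruled out by Theorem~\ref{thm:needle}, since $\eps\le\eps_0$. \qed
\end{proof}

\section{Results on Upper Bounds}\label{sec:upper}

Fix a profile with winner $w$ and margin at least $\eps n$, and put
\[
\eta=\eps/6,\qquad\gamma=\eta/100 .
\]
Then $\eta n\ge25k$. We first describe sets of finalists among which $w$ must lead clearly. We then show how to find, or merely simulate, such a set from few votes.

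\subsection{Structure of Elections with a Large Margin}

It will be useful to \emph{set aside} a set $V_0$ of at most $\eta n$ voters. From now on, $a(c)$ is the number of voters outside $V_0$ who approve $c$, divided by $n$. The supports $s_S(c)$ still count all voters. Put $x(c)=Ka(c)$, so that $\sum_cx(c)\le k$.

\begin{definition}
A set $S$ of $k$ candidates is \emph{admissible} if there is $\tau\ge0$ such that $a(c)\le\tau$ for all $c\notin S$, and the \emph{deficits} $\max(\tau-a(c),0)$ of the members $c\in S$ are each at most $\eta$ and sum to at most $\eta t$.
\end{definition}

For example, any $k$ candidates with the largest values of $a$ form an admissible set.

\begin{lemma}\label{lem:steer}
If $S$ is admissible, then $s_S(w)\ge s_S(z)+\eta$ for every $z\ne w$.
\end{lemma}

\begin{proof}
As $k\ge2$, it is enough to treat $z\in S$. Suppose that $s_S(w)-s_S(z)<\eta$. Consider the following sets of voters: $V$ itself; for each candidate, its approvers outside $V_0$; the supporters of $w$ within $S$; and the supporters of $z$ within $S$. A voter lies in at most $t+2\le3t$ of them. By (F3), some $R\subseteq V$ contains a $4\eta$ fraction of each, up to an additive error of $3t$. We replace the votes in $R\cup V_0$, which number at most $5\eta n+3t<\eps n$.

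Let $d(c)$ be the deficit of $c\in S$. Among the unchanged votes, a candidate outside $S$ has at most $(1-4\eta)\tau n+3t$ approvals, and $c\in S$ has at least $(1-4\eta)\tau n-d(c)n-3t$. So $S$ becomes the set of finalists if the new votes approve only members of $S$, and approve each $c\in S$ at least $b(c)=\lfloor d(c)n\rfloor+6t+1$ times.

Let $r=\lceil\eta n\rceil+7k\le|R|$. Then $b(c)\le r$ and $\sum_{c\in S}b(c)\le tr$. Increase the $b(c)$, keeping each at most $r$, until they sum to $tr$. List $b(c)$ consecutive copies of each $c$ and deal the list cyclically to $r$ new votes. Each vote receives $t$ distinct candidates, which it ranks on top. All other new votes rank $z$ first, followed by the rest of $S$.

Now consider the lead of $w$ over $z$ within $S$. After $R$ is deleted, it is less than $\eta n+6t$. Replacing the votes in $V_0\setminus R$ does not increase it. The new votes of $R$ add at most $r-(|R|-r)$. As $|R|\ge4\eta n-3t$, the final lead is less than
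\[
9t+14k+2-\eta n\le24k-\eta n<0 .
\]
So fewer than $\eps n$ changes make $w$ lose, a contradiction. \qed
\end{proof}

A sample whose size is independent of $k$ will miss some strong candidates, so its finalists need not be admissible. The next lemma shows that this does no harm when $K$ is large. The reason is that only one strong candidate matters to each voter, namely her favorite among them.

\begin{lemma}\label{lem:round}
Let $K\ge24/\eps$. Suppose that a random set $Z$ of candidates and a fixed number $\sigma\in[0,2]$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] $k\le|Z|\le(1+\gamma^2)k$ with probability at least $1-\gamma$.
\item[(ii)] $\Pr[c\notin Z]\le\gamma^2$ whenever $x(c)>\sigma+\gamma$.
\item[(iii)] $\E\,|\{c\in Z:x(c)<\sigma-\gamma\}|\le\gamma^2k$.
\end{enumerate}
Then $Z$ can be coupled with a random admissible set $S$ so that $\E\|s_Z-s_S\|_\infty\le5\gamma$.
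\end{lemma}

\begin{proof}
Let $k'=\lfloor(1-\gamma)k\rfloor\ge k/2$. Let $T$ be the set of candidates with $x(c)>\sigma+\gamma$, cut down to the $k'$ highest if there are more than $k'$. Call $Z$ \emph{good} if it has the size in (i) and has at most $\gamma k$ members with $x(c)<\sigma-\gamma$. This has probability at least $1-2\gamma$. If $Z$ is good, let $S$ consist of $T$ and $k-|T|$ uniformly chosen members of $Z\setminus T$. Otherwise let $S$ be any admissible set.

We check that $S$ is admissible when $Z$ is good. If $|T|=k'$, take $\tau=\min_{c\in T}a(c)\le2/K$. At most $\gamma k+1$ members of $S$ have a deficit, so the deficits sum to at most $2\gamma t+2/K\le\eta t$. If $|T|<k'$, take $\tau=(\sigma+\gamma)/K\le3/K$. The deficits then sum to at most $(2\gamma k+3\gamma k)/K\le\eta t$. In both cases $a(c)\le\tau$ outside $T$, and each deficit is at most $3/K\le\eta$.

Fix a voter. Her favorites in $Z$ and in $S$ coincide unless one of three things happens.
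\begin{itemize}
\item $Z$ is not good. This has probability at most $2\gamma$.
\item Her favorite in $T$ is missing from $Z$. By (ii), this has probability at most $\gamma^2$.
\item $Z$ is good, but her favorite in $Z$ is left out of $S$. Given a good $Z$, this has probability at most
\[
\frac{|Z\cup T|-k}{|Z\setminus T|}\le\frac{\gamma^2k+|T\setminus Z|}{\gamma k}.
\]
By (ii), the right side has expectation at most $2\gamma$.
\end{itemize}
Finally, $\|s_Z-s_S\|_\infty$ is at most the fraction of voters whose two favorites differ. \qed
\end{proof}

\subsection{The Two-Poll Algorithm}

The \emph{two-poll algorithm} chooses the $k$ finalists on one sample and holds the final on a fresh sample. In this subsection $V_0=\emptyset$.

Let $\hat x(c)$ be $K$ times the fraction of the first sample that approves $c$, and put $\zeta=\gamma/2$. Call $c$ \emph{misjudged} if $|\min(\hat x(c),4)-\min(x(c),4)|>\zeta$. As in the analysis of $k$-approval by \citet{BD15}, we avoid any dependence on $m$ by using the small variance of unpopular candidates.

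\begin{lemma}\label{lem:est}
If $L\ge1$ and the first sample has size $\ell\ge100KL/\zeta^2$, then $c$ is misjudged with probability at most $e^{-L}\min(1,x(c))$. Hence the expected number of misjudged candidates is at most $ke^{-L}$.
\end{lemma}

\begin{proof}
Write $x=x(c)$. If $x\le\zeta/e^2$, then $c$ can be misjudged only by receiving at least $j=\lceil\zeta\ell/K\rceil\ge100L/\zeta$ approvals. This has probability at most
\[
\binom{\ell}{j}(x/K)^j\le(ex/\zeta)^j\le xe^{2-j}/\zeta\le xe^{-L}.
\]
If $\zeta/e^2<x\le4$, Bernstein's inequality bounds the probability by
\[
2\exp\Bigl(-\frac{100L}{2x+2\zeta/3}\Bigr)\le2e^{-14L/x}\le e^{-L}e^{-1/x}\le e^{-L}\min(1,x).
\]
If $x>4$, the probability is at most that for $x=4$, by monotonicity of the binomial lower tail. \qed
\end{proof}

\begin{theorem}\label{thm:split}
The two-poll algorithm solves $(\eps,\delta)$-winner determination with $O(\eps^{-2}K\log(k/\delta))$ votes. If $K\ge24/\eps$ and $\delta=1/3$, then $O(\eps^{-2}K\log(1/\eps))$ votes suffice.
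\end{theorem}

\begin{proof}
Let $Z$ be the set of finalists in the first sample, and $M$ the number of misjudged candidates.

For the first bound take $L=\ln(2k/\delta)$, so that $M=0$ with probability at least $1-\delta/2$. Suppose $M=0$, and let $c\in Z$ and $c'\notin Z$. Since $\hat x(c')\le\min(\hat x(c),1)$, we have $x(c')\le x(c)+\gamma$. So $Z$ is admissible with $\tau=\max_{c'\notin Z}a(c')$, all deficits being at most $\gamma/K$. By Lemma~\ref{lem:steer} and (F1), the second sample finds $w$ with probability $1-\delta/2$.

For the second bound take $e^{-L}=\gamma^4/3$. Let $j=\lceil(1-\gamma^2/2)k\rceil$, and let $\sigma\le k/j\le2$ be the $j$th largest value of $x$. We verify the conditions of Lemma~\ref{lem:round}. Condition (i) holds because $|Z|=k$.

For (ii), suppose that $x(c)>\sigma+\gamma$, that $c$ is not misjudged, and that $c\notin Z$. Then every member of $Z$ has $\hat x>\sigma+\zeta$, so it is misjudged or has $x>\sigma$. Hence $M\ge k-j+1>\gamma^2k/2$. By Markov's inequality, $\Pr[c\notin Z]\le\gamma^4/3+2\gamma^2/3\le\gamma^2$.

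For (iii), call $c$ \emph{weak} if $x(c)<\sigma-\gamma$. If all weak members of $Z$ are misjudged, there are at most $M$ of them. Otherwise some member has $\hat x<\sigma-\zeta$, and so $Z$ contains each of the top $j$ candidates that is not misjudged. In both cases $Z$ has at most $k-j+M$ weak members, and this has expectation at most $\gamma^2k$.

By Lemma~\ref{lem:round} and Markov's inequality, with probability at least $4/5$ there is an admissible $S$ with $\|s_Z-s_S\|_\infty\le\eta/4$. Then $w$ leads within $Z$ by at least $\eta/2$, by Lemma~\ref{lem:steer}. By (F1), a second sample of size $O(\eps^{-2})$ finds $w$ with probability $9/10$. \qed
\end{proof}

\subsection{Saving a Logarithmic Factor}

To match Theorem~\ref{thm:unif}, we do not produce finalists at all. We imagine a poll of about $BK$ voters, for a large constant $B$, and estimate the expected result of its final from a real poll of $O_\eps(K/\log K)$ voters. The following lemma performs the extrapolation. We write $\Pi_\mu$ for a Poisson sample with intensity $\mu$.

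\begin{lemma}\label{lem:extra}
For all $B\ge1$, $d\in\mathbb N$ and $\theta>0$, there are $A,\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$. Let $h$ map the finite multisets over a finite set to $[0,1]$, with $h\le\theta$ on multisets of size greater than $d$. Then there is a function $G$ with $|G|\le e^{A/\lambda}$ such that, for every intensity $\mu$,
\[
|\E\,G(\Pi_{\lambda\mu})-\E\,h(\Pi_{B\mu})|\le2\theta .
\]
\end{lemma}

\begin{proof}
The function $e^{-By^2}$ is the Fourier transform of a Gaussian. Smooth cutoffs of that Gaussian converge to it in the Schwartz space, on which the Fourier transform is continuous. So there is an even real function $\phi$, supported on some interval $[-u_0,u_0]$, such that $\psi(y)=\int\phi(u)\cos(uy)\,du$ satisfies
\begin{equation}\label{eq:psi}
\sum_{j=0}^d\frac{(BX)^j}{j!}\,\bigl|\psi(\sqrt X)-e^{-BX}\bigr|\le\frac\theta2\qquad\text{for all }X\ge0 .
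\end{equation}
For $0\le j\le d$, put $g_j(N)=0$ when $N<j$, and
\[
g_j(i+j)=\frac{B^j}{j!}\cdot\frac{(-1)^i(i+j)!}{(2i)!\,\lambda^{i+j}}\int\phi(u)u^{2i}\,du\qquad(i\ge0).
\]
Since $\frac{(i+j)!}{j!\,(2i)!}\le\frac{2^{i+j}}{i!}$, we have $|g_j|\le\|\phi\|_1(2B/\lambda)^je^{2u_0^2/\lambda}$. The power series of the cosine gives
\[
\E\,g_j(\mathrm{Poi}(\lambda X))=e^{-\lambda X}\frac{(BX)^j}{j!}\psi(\sqrt X).
\]
Let $\bar h_j(\Pi)$ be the average of $h$ over all ways of choosing $j$ points of $\Pi$, and define
\[
G(\Pi)=\sum_{j\le\min(d,|\Pi|)}g_j(|\Pi|)\,\bar h_j(\Pi).
\]
For $\lambda\le1$ we have $|G|\le e^{A/\lambda}$, with $A$ depending only on $B,d,\theta$.

Let $X$ be the total mass of $\mu$, and $h_j\in[0,1]$ the mean of $h$ on $j$ independent draws from $\mu/X$. (If $X=0$, only $j=0$ matters.) Given its size, a Poisson sample consists of independent draws from $\mu/X$. Therefore
\[
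\E\,G(\Pi_{\lambda\mu})=e^{-\lambda X}\psi(\sqrt X)\sum_{j\le d}\frac{(BX)^j}{j!}h_j,
\qquad
\E\,h(\Pi_{B\mu})=e^{-BX}\sum_{j\ge0}\frac{(BX)^j}{j!}h_j .
\]
The terms with $j>d$ contribute at most $\theta$. By (\ref{eq:psi}), the remaining difference is at most
\[
\frac\theta2+\lambda\sup_{X\ge0}Xe^{-BX}\sum_{j\le d}\frac{(BX)^j}{j!},
\]
which is at most $\theta$ when $\lambda_0$ is small enough. \qed
\end{proof}

The function $G$ takes large values, so we will average it over many sets of candidates. This reduces the variance only if no voter affects too many of these sets. We set aside the few voters who do.

\begin{theorem}\label{thm:sub}
If $K\ge24/\eps$ and $\delta=1/3$, then $Q=O_\eps(K/\log K)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:split}, we may assume that $K$ is large in terms of $\eps$. Below, $o(\cdot)$ refers to $K\to\infty$ with $\eps$ fixed, uniformly in everything else. Put
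\[
B=\lceil16/\gamma^4\rceil,\qquad\beta=\frac{\gamma^3}{4B},\qquad\theta=\frac{\gamma^2}{20B},
\]
and choose $d$ with $1/d\le\theta$ and $(1-\beta)^d\le\theta$. Take $A$ from Lemma~\ref{lem:extra}, and let $\lambda=10A/\ln K$, so that $e^{A/\lambda}=K^{0.1}$.

\medskip\noindent\textbf{Step 1: forced finalists.}
Sample $\ell_1=\lceil K^{0.9}\rceil$ voters, and let $F$ be the set of candidates whom any of them approves. Then $|F|\le\ell_1t=o(k)$.

More than $\eta n$ voters approve $w$. Otherwise we could set them all aside, and some admissible set would omit $w$, contrary to Lemma~\ref{lem:steer}. So $w\in F$ with probability $1-o(1)$.

A \emph{probe} $\omega$ is generated from one uniformly random voter $v\in V$, and carries a set $U_\omega$ of candidates. There are two kinds.
\begin{itemize}
\item In a \emph{ranking probe}, $U_\omega$ consists of the candidates whom $v$ prefers to all of $F$.
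\item In an \emph{approval probe}, we pick a uniformly random candidate $c$ approved by $v$, and let $U_\omega=\{c\}\setminus F$.
\end{itemize}
A voter \emph{touches} $\omega$ if she approves a member of $U_\omega$. For either kind, let $I(u)$ be the probability, given $F$, that voter $u$ touches a random probe. Then
\begin{equation}\label{eq:exch}
\E\Bigl[\frac1n\sum_{u\in V}I(u)\Bigr]\le\frac1{\ell_1+1}.
\end{equation}
To see this, fix $v$ (and $c$), and note that a random $u$ is exchangeable with the $\ell_1$ voters who define $F$. To touch a ranking probe, $u$ must approve a candidate whom $v$ prefers to all candidates approved by the others. To touch an approval probe, $u$ must be the only one who approves $c$. At most one of the $\ell_1+1$ voters can have either property.

\medskip\noindent\textbf{Step 2: setting voters aside.}
Draw $\ell_2=\lceil K^{0.8}\rceil$ probes of each kind, and let $V_0$ be the set of voters who touch any of them. Membership in $V_0$ can be read off a vote. By (\ref{eq:exch}), $\E|V_0|\le2n\ell_2/\ell_1=o(n)$. Also $I^2(1-I)^{\ell_2}\le I/\ell_2$, so for each kind the expectation of $\frac1n\sum_{u\notin V_0}I(u)^2$ is at most $K^{-1.7}$. With probability $1-o(1)$, we thus have $w\in F$, $|V_0|\le\eta n$, and
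\begin{equation}\label{eq:infl}
\frac1n\sum_{u\notin V_0}I(u)^2\le K^{-1.6}\qquad\text{for both kinds.}
\end{equation}
Fix such $F$ and $V_0$, and define $a$ and $x$ with $V_0$ set aside.

\medskip\noindent\textbf{Step 3: estimating an imaginary poll.}
Let $\Pi$ be a Poisson sample of voters, with intensity $BK/n$ on each voter outside $V_0$. The algorithm never draws $\Pi$. Let $\Pi[\omega]$ be the multiset of the votes in $\Pi$ that touch $\omega$.

Fix a kind of probe. Suppose that each probe $\omega$ comes with a known label and a known function $h_\omega$ as in Lemma~\ref{lem:extra}. We claim that $O_\eps(K/\log K)$ fresh votes suffice to estimate
\[
H_b=\E_{\omega,\Pi}\bigl[\one\{\omega\text{ has label }b\}\,h_\omega(\Pi[\omega])\bigr]
\]
to within $2\theta+o(1)$ for all labels $b$ simultaneously, with probability $1-o(1)$.

Draw $\mathrm{Poi}(\lambda K)$ voters and discard those in $V_0$. The result $\Pi'$ is a Poisson sample whose intensity is $\lambda/B$ times that of $\Pi$. Take $G_\omega$ from Lemma~\ref{lem:extra}, and let
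\[
\tilde H_b=\E_\omega\bigl[\one\{\omega\text{ has label }b\}\,G_\omega(\Pi'[\omega])\bigr],
\]
which is a function of $\Pi'$. The lemma gives $|\E\tilde H_b-H_b|\le2\theta$.

Let $I_b(u)$ be the probability that a random probe has label $b$ and is touched by $u$, so that $\sum_bI_b(u)=I(u)$. Adding $u$ to $\Pi'$ changes $\tilde H_b$ by at most $2K^{0.1}I_b(u)$. By (F2) and (\ref{eq:infl}),
\[
\sum_b\mathrm{Var}\,\tilde H_b\le\frac{\lambda K}{n}\sum_{u\notin V_0}4K^{0.2}I(u)^2\le4\lambda K^{-0.4}.
\]
The algorithm replaces the expectation in $\tilde H_b$ by an average over $\ell_2$ fresh probes. Given $\Pi'$, the variances of these averages sum to at most $K^{0.2}/\ell_2=o(1)$. Chebyshev's inequality now gives the claimed accuracy. We abort if the Poisson variable exceeds $2\lambda K$, which has probability $o(1)$. This proves the claim. We will use it $2B+1$ times.

\medskip\noindent\textbf{Step 4: choosing a cutoff.}
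Let $N_c$ be the number of approvals of $c$ in $\Pi$, which has law $\mathrm{Poi}(Bx(c))$. Let the $\xi_c$ be independent and uniform on $[0,1]$. For $y\ge0$, put
\[
Y_y=\{c\notin F:N_c+\xi_c>y\},\qquad\nu(y)=\E|Y_y| .
\]
The function $\nu$ is linear between consecutive integers. The value $\nu(0)=m-|F|\ge2k-o(k)$ is known, and $\nu(2B)\le k/2$ by Markov's inequality. For an integer $j\ge1$,
\[
\nu(j)=\sum_{c\notin F}\Pr[N_c\ge j]=Bk\sum_{c\notin F}\frac{a(c)}t\,\E\Bigl[\frac{\one\{N_c+1\ge j\}}{N_c+1}\Bigr].
\]
An approval probe has $v\notin V_0$ and picks $c$ with probability $a(c)/t$. So the last sum is of the form treated in Step 3, with a single label. Here $h_\omega$ maps a multiset of size $N$ to $\one\{v\notin V_0,\ c\notin F,\ N+1\ge j\}/(N+1)$.

We can therefore estimate $\nu(1),\dots,\nu(2B)$, and by interpolation all of $\nu$ on $[0,2B]$, to within $Bk(2\theta+o(1))\le\gamma^2k/8$. Choose $y\in[0,2B]$ at which the estimate equals $(1+\gamma^2/4)k$. With probability $1-o(1)$, such a $y$ exists and satisfies
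\begin{equation}\label{eq:nu}
(1+\gamma^2/8)k\le\nu(y)\le(1+3\gamma^2/8)k .
\end{equation}
Fix such a $y$.

\medskip\noindent\textbf{Step 5: the imaginary finalists.}
Mark each point of $\Pi$ independently with probability $\beta$, and let $W$ be the set of candidates approved by a marked point. Then $\E|W|\le\beta BKt=\gamma^3k/4$. We verify the conditions of Lemma~\ref{lem:round} for
\[
Z=F\cup W\cup Y_y,\qquad\sigma=y/B .
\]

Given $\Pi$, the size $|Y_y|$ is a sum of independent indicators, and its conditional mean changes by at most $t$ when a point is added. By (F2), $\mathrm{Var}|Y_y|\le\nu(y)+BKt^2=o(k^2)$. Moreover $|W|\le\gamma^2k/2$ with probability at least $1-\gamma/2$. Together with (\ref{eq:nu}) and $|F|=o(k)$, this gives (i).

If $x(c)>\sigma+\gamma$, then Chebyshev's inequality gives (ii):
\[
\Pr[c\notin Z]\le\Pr[\mathrm{Poi}(B(\sigma+\gamma))\le B\sigma]\le\frac3{\gamma^2B}\le\gamma^2 .
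\]

If $x(c)<\sigma-\gamma$, then $c\in Y_y$ requires $N_c>y-1\ge Bx(c)+\gamma B/2$. This has probability at most $4x(c)/(\gamma^2B)\le\gamma^2x(c)/4$. The expectation in (iii) is thus at most $\gamma^2k/4+\gamma^3k/4+o(k)\le\gamma^2k$.

Lemmas~\ref{lem:steer} and~\ref{lem:round} now give
\begin{equation}\label{eq:lead}
\E\,s_Z(w)-\E\,s_Z(b)\ge\eta-10\gamma=0.9\eta\qquad\text{for all }b\ne w .
\end{equation}

\medskip\noindent\textbf{Step 6: the imaginary final.}
Label a ranking probe with its voter's favorite member $b$ of $F$. Since $F\subseteq Z$, that voter supports $b$ within $Z$ exactly when $U_\omega\cap Z=\emptyset$, and she never supports another member of $F$. Given $\Pi$, the probability that $U_\omega\cap Z=\emptyset$ is
\[
h_\omega(\Pi[\omega])=(1-\beta)^{|\Pi[\omega]|}\prod_{c\in U_\omega}\Pr[N_c+\xi_c\le y\mid N_c].
\]
This is a known function of $\Pi[\omega]$, and it is at most $\theta$ when $|\Pi[\omega]|>d$. With this choice, $H_b=\E\,s_Z(b)$ for every $b\in F$. Step 3 estimates all these numbers to within $2\theta+o(1)<\eta/4$. The algorithm outputs the member of $F$ with the largest estimate. By (\ref{eq:lead}), this is $w$ with probability $1-o(1)$. \qed
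\end{proof}

\subsection{The Plug-in Algorithm}

Finally, we show that Theorem~\ref{thm:plug} is tight for $m=O(k)$ in large electorates. The argument is the standard large deviation bound for convex sets; compare \citet{Csi84}.

\begin{theorem}\label{thm:plugup}
If $n$ is large enough in terms of $m$ and $\eps$, then the plug-in algorithm solves $(\eps,\delta)$-winner determination with $O(\eps^{-2}(k\log(m/k)+\log(1/\delta)))$ votes.
\end{theorem}

\begin{proof}
Let $p$ be the distribution of the profile. Fix a set $S$ of $k$ candidates and $z\in S\setminus\{w\}$. Let $\mathcal R$ be the compact convex set of distributions under which $S$ consists of $k$ most approved candidates and $z$ has the largest support within $S$, with ties allowed.

Suppose that some $q\in\mathcal R$ has $\TV(p,q)<\eps/4$. Let $q^*$ rank $S$ on top in random order and then, with probability $1/2$, move $z$ to the front. The mixture $(1-\eps/4)q+(\eps/4)q^*$ satisfies all the comparisons defining $\mathcal R$ with slack at least $\eps/(8k)$. For large $n$, rounding it gives a profile that elects $z$ and differs from ours in fewer than $\eps n$ votes. This is impossible.

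So $\mathcal R$ is at distance at least $\eps/4$ from $p$. By the minimax theorem, some function $f$ from rankings to $[0,1]$ has $\E_qf\ge\E_pf+\eps/4$ for all $q\in\mathcal R$. By Hoeffding's inequality, the distribution of $\ell$ sampled votes lies in $\mathcal R$ with probability at most $e^{-\eps^2\ell/8}$. A union bound over the at most $k\binom mk$ pairs $(S,z)$ completes the proof. \qed
\end{proof}

\section{Conclusion}\label{sec:con}

For runoffs with many finalists, the number of votes needed to predict the winner can be far smaller than the number needed for a sample to elect that winner. Under (\ref{eq:standing}) and for a fixed margin, we determined the former up to constant factors, except when $k/t$ lies between $1/(40\eps)$ and $24/\eps$. Some questions remain.

\begin{itemize}
\item For fixed $K$, where between $1/(40K)$ and $24/K$ is the margin at which the sample complexity becomes bounded in $k$?
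\item Is $O(\eps^{-2}K/\log K)$ achievable when $K\ge24/\eps$? Our proof of Theorem~\ref{thm:sub} does not track the dependence on $\eps$.
\item For rules with several elimination rounds, when is a fresh poll for each round necessary?
\end{itemize}

\end{document}
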